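# A Regularized Outer Approximation Method with Subproblems of Bounded Size for Monotone Semi-Infinite Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the regularized outer approximation method of Kono and Fukushima for the monotone semi-infinite variational inequality problem (SIVIP), constraints accumulate, and the design of a dropping scheme was left open. We give such a scheme, assuming that at each trial point one can find a constraint whose violation is at least a fixed fraction $\gamma$ of the largest. The method linearizes that constraint and solves its subproblems inexactly, to a tighter tolerance than the original method. In $n$ variables it never keeps more than $O(n^3\log(2n/\gamma))$ inequalities, regardless of the accuracy, the regularization parameter and the problem data. Global convergence is retained under monotonicity, solvability and Slater's condition, and the last may be replaced by boundedness of the solution set. For a fixed problem with constraints of polynomial growth, the number of inner iterations is polylogarithmic in the tolerances. For $n\ge3$ and small $\gamma$, every dropping rule for such a method needs $\Omega(n\log(1/\gamma))$ inequalities in the worst case.

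**Key words:** *semi-infinite variational inequality problem, outer approximation method, constraint dropping, regularized gap function*

**Mathematics Subject Classification:** *65K15, 90C33, 90C34*

## 1 Introduction

Given a nonempty closed convex set $S\subseteq\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem $\mathrm{VI}(S,F)$ asks for a point $x^*\in S$ with
$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all } y\in S.$$
It is called semi-infinite, and written $\mathrm{SIVI}(S,F)$, when
$$S=\{x\in\mathbb R^n\mid h(x)\le0\},\qquad h(x)=\max_{t\in T}g(x,t).$$
Here $T\subset\mathbb R^m$ is nonempty and compact, and $g:\mathbb R^n\times T\to\mathbb R$ is continuous and convex in its first argument.

Outer approximation methods solve a problem with finitely many constraints, look for a constraint violated by its solution, and repeat [5, 6, 10]. Building on [6], Kono and Fukushima [13] treated merely monotone mappings by adding a regularization term $\varepsilon_k(x-w)$, where $w$ is a Slater point. Their main theorem [13, Theorem 4.3] assumes that a solution exists and that the feasibility and subproblem tolerances are $O(\varepsilon_k)$. It concludes that the iterates are bounded and accumulate only at solutions. It bounds neither the size nor the number of the subproblems, and [13, Section 6] asks for a scheme that drops constraints.

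In semi-infinite programming, exchange methods discard inactive constraints [16, 21]; see [4] for a recent proximal variant. In the convex case, cycling is prevented by the growth of the optimal values of the subproblems. A variational inequality has no such value. Indeed, Section 5 shows that discarding inactive constraints can cycle on three linear inequalities in $\mathbb R^3$.

Other approaches avoid relaxed variational inequalities altogether. Bello Cruz and Iusem [2] average relaxed projection steps. Díaz Millán [8] projects onto three half-spaces with the help of an oracle for the Minty gap. Thilakasiri and Boob [20] give first-order rates on a compact domain when $g$ is concave in $t$. Central cutting plane methods [14] converge linearly on convex bodies by testing feasibility at centers of localization sets. These results do not address constraint dropping in outer approximation, and we do not claim to improve their oracle complexity.

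We show that the conclusion of [13, Theorem 4.3] can be obtained with subproblems of bounded size. To our knowledge, no bound independent of the accuracy was previously known for a method of this kind. Apart from dropping constraints, our algorithm differs from that of [13] in three main respects.

1. The added constraint must attain a fraction $\gamma\in(0,1]$ of the largest violation.
2. That constraint is linearized, so all subproblems are polyhedral. This changes nothing when $g$ is affine in $x$.
3. The subproblem tolerance is smaller, though still positive and computable.

Section 5 shows that neither the first nor the third requirement can simply be omitted.

The dropping rule borrows three devices from other areas: Clarkson's observation that a set of violated constraints meets an optimal basis [7], the determinant-doubling exchange of Awerbuch and Kleinberg [1], and the binary merging of Bentley and Saxe [3]. The integral in Lemma 3.4 is a variant of the one defining the universal barrier [15]. The limit arguments in Section 4 follow [5, 6, 13, 18].

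Section 2 collects basic facts. Section 3 constructs the dropping rule for strongly monotone mappings, and Section 4 proves the main theorem for monotone mappings. Section 5 contains the lower bounds, and Section 6 closes with some remarks.

## 2 Preliminaries

The mapping $F$ is *strongly monotone* with modulus $\mu>0$ if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\mu=0$.

**Proposition 2.1** ([9, Sections 2.3 and 12.2])**.** *Let $C$ be nonempty, closed and convex, and let $F$ be continuous and monotone.*

(i) *A point $x\in C$ solves $\mathrm{VI}(C,F)$ if and only if $\langle F(y),x-y\rangle\le0$ for all $y\in C$. In particular, the solution set is closed and convex.*

(ii) *If $F$ is strongly monotone, there is exactly one solution.*

(iii) *If a solution exists, then for every $w$ the solution of $\mathrm{VI}(C,F+\varepsilon(\cdot-w))$ converges to a solution of $\mathrm{VI}(C,F)$ as $\varepsilon\downarrow0$.*

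Put $d=n+1$. A *cut generated at* $(x,t)$ is a vector $a=(s,\,g(x,t)-\langle s,x\rangle)\in\mathbb R^d$, where $s$ is a subgradient of $g(\cdot,t)$ at $x$. Writing $a(y)=\langle a,(y,1)\rangle$, we have
$$a(x)=g(x,t),\qquad a(y)\le h(y)\quad\text{for all }y.\tag{2.1}$$
A finite set $W$ of cuts defines the polyhedron
$$S(W)=\{y\mid a(y)\le0\text{ for all }a\in W\}\supseteq S.$$

Let $M(R)$ be the larger of $1$ and the supremum of $\|a\|_1$ over cuts generated at points with $\|x\|\le R$. It is finite because $\|s\|\le\max_{\|e\|\le1}g(x+e,t)-g(x,t)$. For the same reason, $M(R)$ is bounded by a polynomial in $R$ if $g$ has *polynomial growth*, meaning that $\max_t|g(x,t)|$ is bounded by a polynomial in $\|x\|$.

**Proposition 2.2.** *If an affine function $\ell$ is nonpositive on $S(W)$, then it is nonpositive on $S(V)$ for some $V\subseteq W$ with $|V|\le n$.*

*Proof.* The linear program $\max\{\ell(y)\mid y\in S(W)\}$ is feasible and bounded. Take the support of a basic optimal solution of its dual. □

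For $F$ strongly monotone with modulus $\mu$, we use the regularized gap function [11]
$$f_W(x)=\max_{y\in S(W)}\Big\{\langle F(x),x-y\rangle-\frac\mu2\|y-x\|^2\Big\}.\tag{2.2}$$

**Proposition 2.3** (cf. [19, Proposition 3.4])**.** *Let $F$ be strongly monotone with modulus $\mu$, and let $\bar x$ solve $\mathrm{VI}(S(W),F)$. Every $x\in S(W)$ satisfies*
$$\|x-\bar x\|\le\|F(x)\|/\mu,\qquad f_W(x)\ge\frac\mu2\|x-\bar x\|^2.$$

*Proof.* Both follow from $\langle F(x),x-\bar x\rangle\ge\mu\|x-\bar x\|^2$. □

## 3 Algorithm for the Strongly Monotone SIVIP

**Assumption 3.1.** $F$ is strongly monotone with modulus $\mu>0$.

This assumption holds throughout the section. Fix $\gamma\in(0,1]$ and set
$$\theta=\frac1{64d},\qquad J=\Big\lceil200\,d\ln\frac{50d}\gamma\Big\rceil,\qquad N=nd(n+J).\tag{3.1}$$

A finite set $V$ of cuts *certifies* a vector $c=(c',c_d)\in\mathbb R^n\times\mathbb R$ if some affine function $\ell$ satisfies
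$$\langle F(y),c'-c_dy\rangle<\ell(y)\ \text{ for all }y\in\mathbb R^n,\qquad \ell\le0\ \text{ on }S(V).\tag{3.2}$$
Certification is preserved when $V$ is enlarged and when certified vectors are combined with positive coefficients. By Proposition 2.2, a certifying set can be reduced to at most $n$ elements.

A *block* is a set of integers $\{i2^j+1,\dots,(i+1)2^j\}$ with $i,j\ge0$. A block $I$ with more than one element has a first half $I'$ and a second half $I''$. The binary expansion of $\nu$ partitions $\{1,\dots,\nu\}$ into blocks of strictly decreasing lengths, and we denote this partition by $\mathcal P_\nu$. Note that
$$I'\text{ is the last block of }\mathcal P_{\max I'},\qquad I'\in\mathcal P_{i-1}\ \text{ for all }i\in I''.\tag{3.3}$$
Given vectors $z_1,z_2,\dots$ in $\mathbb R^d$, define the *centers* of blocks by
$$c_{\{i\}}=z_i,\qquad c_I=\frac{1-\theta}2(c_{I'}+c_{I''})+\theta z_{\max I}.\tag{3.4}$$
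Each $c_I$ is a convex combination of the $z_i$ with $i\in I$.

The algorithm organizes its cuts in *levels*. A level receives pairs $(z,a)$ consisting of a vector $z\in\mathbb R^d$ and a cut $a$. It maintains the following objects.

- **Frame and run.** The frame is a basis $b_1,\dots,b_d$ of $\mathbb R^d$. Initially $b_i=e_i/(2\Gamma)$, where the $e_i$ are the unit vectors and $\Gamma$ is a number kept by the algorithm. The run is a list $(z_1,a_1),\dots,(z_\nu,a_\nu)$, initially empty. On receiving $(z,a)$, write $z=\sum_i\alpha_ib_i$. If some $|\alpha_i|\ge2$, replace one such $b_i$ by $z$ and empty the run; we call this a *swap*. Otherwise append $(z,a)$ to the run. Let $G$ be the set of indices $i$ for which $b_i$ is a received vector.

- **Stored vectors and held cuts.** The stored vectors are $b_i$ for $i\in G$ and $c_I$ for $I\in\mathcal P_\nu$. For each of them the level holds a certifying set of at most $n$ cuts, chosen when the vector is first stored. It also holds the cuts $a_{\max I}$ for $I\in\mathcal P_\nu$.

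- **Probe.** Let $I$ be the last block of $\mathcal P_{\nu+1}$. Unfolding (3.4) gives $c_I=\bar c+\theta'z_{\nu+1}$, where $\theta\le\theta'\le1$ and $\bar c$ is a nonnegative combination of stored centers with total weight $1-\theta'$. The vector $\bar c$ is known before $z_{\nu+1}$ arrives. The probe is
$$p=\bar c+\frac{\theta\gamma}{2d}\sum_{i\in G}b_i.\tag{3.5}$$

The current levels are numbered $1,\dots,L$. We write $V_j$ for the set of cuts held by level $j$ and $p_j$ for its probe.

**Algorithm 1.**

**Step 0.** Choose $\sigma>0$ and a set $W^1$ of at most $N$ cuts. Set $\Gamma:=1$, $L:=0$ and $r:=1$.

**Step 1.** Find $x^r\in S(W^r)$ with $f_{W^r}(x^r)\le\mu\sigma^2/(2\Gamma^2)$.

**Step 2.** Find $t^r\in T$ with
$$\max\{g(x^r,t^r),\sigma\}\ge\gamma h(x^r).\tag{3.6}$$
If $g(x^r,t^r)\le\sigma$, output $(x^r,W^r)$ and stop. Otherwise let $a^r$ be a cut generated at $(x^r,t^r)$, and put $z^r=(x^r,1)/g(x^r,t^r)$.

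**Step 3.** Update the working set as follows.

(i) If $\|a^r\|_1>\Gamma$, discard all levels and set $\Gamma:=2\|a^r\|_1$, $L:=0$ and $W^{r+1}:=W^r$.

(ii) Otherwise let $j\le L$ be the smallest index with $\langle a^r,p_j\rangle>0$. If there is none, create a new level $j=L+1$. Let level $j$ receive $(z^r,a^r)$, choosing the certifying set of its new stored vector within $W^r\cup\{a^r\}$. Discard the levels above $j$, and set $L:=j$ and $W^{r+1}:=V_1\cup\dots\cup V_j$.

**Step 4.** Set $r:=r+1$ and return to Step 1.

Any maximizer of $g(x^r,\cdot)$ satisfies (3.6), and for $\gamma<1$ approximate maximization suffices. We always have $W^{r+1}\subseteq W^r\cup\{a^r\}$. If the functions $\ell$ in (3.2) are kept with the stored vectors, Step 3(ii) needs only the maximizer in (2.2), linear algebra and one linear program.

By (2.1) and (3.6), all generated pairs satisfy
$$\langle a^r,z^r\rangle=1,\qquad\langle a^r,z^{r'}\rangle\le1/\gamma,\qquad\langle a,z^r\rangle\le0\ \text{ for }a\in W^r.\tag{3.7}$$
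In Step 3(ii), the first relation gives $\|z^r\|_\infty\ge1/\Gamma$. Hence the first pair received by a level causes a swap. From then on $G\ne\emptyset$, and the last coordinate of the probe is positive.

We begin by checking that the certifying sets exist.

**Lemma 3.2.** *In Step 3(ii), the set $W^r\cup\{a^r\}$ certifies the new stored vector.*

*Proof.* That vector is $z^r$ or a positive combination of $z^r$ and previously stored vectors. By induction it suffices to certify $z^r$.

Omit the superscript $r$. Let $\hat y$ attain the maximum in (2.2), and put
$$\ell_0(y)=\langle-F(x)-\mu(\hat y-x),\,y-\hat y\rangle.$$
Optimality of $\hat y$ gives $\ell_0\le0$ on $S(W)$. By concavity, the maximand in (2.2) is at most $f_W(x)+\ell_0(y)$ for every $y\in\mathbb R^n$. Strong monotonicity then yields
$$\langle F(y),x-y\rangle\le f_W(x)+\ell_0(y)-\frac\mu2\|y-x\|^2.$$
Since $a(y)>\sigma-\Gamma\|y-x\|$, completing the square gives
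$$\frac{\mu\sigma}{\Gamma^2}a(y)+\frac\mu2\|y-x\|^2>\frac{\mu\sigma^2}{2\Gamma^2}\ge f_W(x).$$
Thus $\langle F(y),x-y\rangle<\ell_0(y)+\mu\sigma\Gamma^{-2}a(y)$ for all $y$. Division by $g(x,t)$ proves (3.2). □

**Lemma 3.3.** *There are never more than $n$ levels.*

*Proof.* Consider the working set $W=V_1\cup\dots\cup V_L$ after Step 3(ii), and let
$$U_j=\{a\in W\mid\langle a,p_j\rangle>0\}.$$
Levels $1,\dots,j-1$ have not changed since level $j$ was created. The probe $p_j$ is a positive combination of vectors received since then. By (3.7), $U_j$ is therefore disjoint from $V_1\cup\dots\cup V_{j-1}$.

When level $j$ last received a pair, the working set became $V_1\cup\dots\cup V_j$. Every later cut went to a higher level, and hence is nonpositive at $p_j$. Consequently $U_j\subseteq V_j\setminus(V_1\cup\dots\cup V_{j-1})$, and the sets $U_j$ are pairwise disjoint.

Let $\bar x$ solve $\mathrm{VI}(S(W),F)$. Proposition 2.2 gives $B\subseteq W$ with $|B|\le n$ such that $\langle F(\bar x),y-\bar x\rangle\ge0$ on $S(B)$. Write $p_j=\xi_j(y_j,1)$ with $\xi_j>0$. Since $V_j$ certifies $p_j$ and $\bar x\in S(V_j)$, we have $\langle F(\bar x),y_j-\bar x\rangle<0$. Hence $y_j\notin S(B)$, so $B$ meets $U_j$. This holds for every $j$, and therefore $L\le|B|\le n$. □

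The next lemma is purely geometric and will bound the length of a run.

**Lemma 3.4.** *Let $z_1,\dots,z_{2^K}\in[-2,2]^d$ have centers (3.4), and let $\tau>0$. Suppose that for every block $I\subseteq\{1,\dots,2^K\}$ with $|I|\ge2$ there is a vector $a\ne0$ with*
$$\langle a,c_{I'}-z_i\rangle\ge\tau\|a\|_1\quad\text{for all }i\in I''.\tag{3.8}$$
*Then $K\le63\,d\ln(1+4/\tau)$.*

*Proof.* Define
$$\psi_I(u)=\max_{i\in I}\langle u,z_i-c_I\rangle+\tau\|u\|_1,\qquad\phi(I)=\int_{\mathbb R^d}e^{-\psi_I(u)}\,du.$$
Each $\psi_I$ is sublinear, with $\tau\|u\|_1\le\psi_I(u)\le(4+\tau)\|u\|_1$. The ratio of any two values of $\phi$ is thus at most $(1+4/\tau)^d$. We shall prove that
$$\phi(I)\le\tfrac{62}{63}\max\{\phi(I'),\phi(I'')\}.\tag{3.9}$$
Passing $K$ times to the half with the larger value then gives $(63/62)^K\le(1+4/\tau)^d$, which implies the lemma.

Let $\psi$ be defined like $\psi_I$, with $(c_{I'}+c_{I''})/2$ in place of $c_I$. By (3.4), $\psi_I\ge(1-\theta)\psi$, so
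$$\phi(I)\le(1-\theta)^{-d}\int e^{-\psi}\le\tfrac{64}{63}\int e^{-\psi}.\tag{3.10}$$
Put $\Delta=(c_{I'}-c_{I''})/2$, $E(u)=e^{\langle u,\Delta\rangle}$ and $\beta(u)=e^{-\psi_{I''}(u)}$. Comparing the maxima gives $Ee^{-\psi}\le e^{-\psi_{I'}}$ and $e^{-\psi}\le E\beta$. Let $\chi(E)=\min\{1,(1-E)^2\}$, so that $E\max\{2-E,0\}=1-\chi(E)$. Then
$$e^{-\psi}=\tfrac12Ee^{-\psi}+\tfrac12(2-E)e^{-\psi}\le\tfrac12e^{-\psi_{I'}}+\tfrac12\big(1-\chi(E)\big)\beta.\tag{3.11}$$

By (3.8), $0<\psi_{I''}(a)\le2\langle a,\Delta\rangle$. Scale $a$ so that $\langle a,\Delta\rangle=\ln2$. Then $E(u+a)=2E(u)$, and sublinearity gives $\beta(u+a)\ge\beta(u)/4$. Translating the variable of integration by $a$, we obtain $\int\chi(E)\beta\ge\frac14\int\chi(2E)\beta$. Moreover,
$$\chi(E)+\tfrac14\chi(2E)\ge\min\big\{\tfrac14,\ (1-E)^2+(\tfrac12-E)^2\big\}\ge\tfrac18.$$
Hence $\int\chi(E)\beta\ge\phi(I'')/16$. Integrating (3.11) gives
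$$\int e^{-\psi}\le\tfrac12\phi(I')+\tfrac{15}{32}\phi(I''),$$
and (3.9) follows from (3.10). □

**Lemma 3.5.** *Every run has length less than $2^J$.*

*Proof.* Suppose that $(z,a)$ is appended to a run of length $\nu$, and let $I$ be the last block of $\mathcal P_{\nu+1}$. This is not the first pair received by the level, so $\langle a,p\rangle>0$ for the probe (3.5). By (3.7), $\langle a,\bar c\rangle\le1/\gamma$ and $\langle a,b_i\rangle\le1/\gamma$ for $i\in G$. It follows that
$$\langle a,\bar c\rangle>-\frac\theta2,\qquad\sum_{i\in G}\langle a,b_i\rangle>-\frac{2d}{\theta\gamma^2}.$$
Since $\langle a,z\rangle=1$, the first inequality gives $\langle a,c_I\rangle>\theta/2$. The second, together with the identity $|s|=2\max\{s,0\}-s$ and the bound $\|a\|_1\le\Gamma$, gives
$$\sum_{i=1}^d|\langle a,b_i\rangle|\le\frac{2d}\gamma+\frac{2d}{\theta\gamma^2}+\frac12\le\frac{3d}{\theta\gamma^2}.\tag{3.12}$$

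The frame is fixed during a run. Express vectors in this basis and cuts in the dual basis. Then all $z_i$ lie in $[-2,2]^d$, and (3.12) bounds the $1$-norms of the cuts.

Now let $I$ be any block of the run with $|I|\ge2$, and take $a=a_{\max I'}$. By (3.3), $\langle a,c_{I'}\rangle>\theta/2$. Also by (3.3), $a$ was held when each $z_i$ with $i\in I''$ was generated, so $\langle a,z_i\rangle\le0$. Thus (3.8) holds with $\tau=\theta^2\gamma^2/(6d)$. We have
$$1+4/\tau=1+98304\,d^3/\gamma^2\le(50d/\gamma)^3.$$
By Lemma 3.4, a run of length $2^J$ would imply $J\le189\,d\ln(50d/\gamma)$, contrary to (3.1). □

**Theorem 3.6.** *Under Assumption 3.1, every working set of Algorithm 1 has at most $N$ elements. For any $\hat x\in S$, put*
$$R=\|\hat x\|+\frac{\|F(\hat x)\|}\mu+\sigma,\qquad\Lambda=\log_2\frac{4M(R)(R+1)}\sigma.$$
*The algorithm stops within $(2^{J+1}d)^n\Lambda^{n+1}$ iterations, and its output $(x,W)$ satisfies*
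$$x\in S(W),\qquad f_W(x)\le\mu\sigma^2/2,\qquad h(x)\le\sigma/\gamma.$$

*Proof.* By Lemma 3.5, a level stores at most $J$ centers, and so holds at most $dn+J(n+1)$ cuts. Lemma 3.3 then gives $|W^r|\le N$.

By Proposition 2.3, the exact solution of the $r$th subproblem is within $\sigma$ of $x^r$ and within $\|F(\hat x)\|/\mu$ of $\hat x$. Thus $\|x^r\|\le R$ and $\Gamma\le2M(R)$, and every frame vector has norm at most $(R+1)/\sigma$.

The absolute determinant of a frame starts at $(2\Gamma)^{-d}$ and at least doubles with each swap. By Hadamard's inequality, a level performs at most $d\Lambda$ swaps. By Lemma 3.5, it therefore receives at most $2^Jd\Lambda$ pairs.

Consider the vector whose $j$th entry, $1\le j\le n$, counts the pairs received by the current level $j$, with value zero if that level is absent. Step 3(ii) increases this vector lexicographically. Hence Step 3(ii) is executed fewer than $(2^{J+1}d\Lambda)^n$ times in succession. Step 3(i) at least doubles $\Gamma$, so it occurs at most $1+\log_2M(R)\le\Lambda-1$ times. This proves the iteration bound. The properties of the output follow from Steps 1 and 2. □

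Suppose that, as in [13], Step 2 returns an arbitrary index with violation greater than $\sigma$ whenever one exists. Then (3.6) holds with $\gamma=\sigma/H$, where $H\ge\sigma$ is any upper bound for $h$ on $\{\|x\|\le R\}$. Given such a bound, Theorem 3.6 yields working sets of size $O(n^3\log(2nH/\sigma))$.

## 4 Algorithm for the Monotone SIVIP

Assumption 3.1 is now replaced by the following.

**Assumption 4.1.**

(i) The solution set $S^*$ of $\mathrm{SIVI}(S,F)$ is nonempty.

(ii) $F$ is monotone on $\mathbb R^n$.

*Slater's condition* means that $h(\hat x)<0$ for some $\hat x$. The algorithm does not need to know such a point.

**Algorithm 2** (Regularized outer approximation with constraint dropping)**.**

**Step 0.** Choose $w\in\mathbb R^n$, $\gamma\in(0,1]$, and positive sequences $\{\varepsilon_k\}$ and $\{\sigma_k\}$ tending to zero. Set $\bar W^0:=\emptyset$ and $k:=1$.

**Step 1.** Apply Algorithm 1 to $F^k(x)=F(x)+\varepsilon_k(x-w)$, with $\mu=\varepsilon_k$, $\sigma=\sigma_k$ and initial working set $\bar W^{k-1}$. Denote its output by $(x^k,\bar W^k)$ and its number of iterations by $r(k)$.

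**Step 2.** Set $k:=k+1$ and return to Step 1.

The following is our main theorem.

**Theorem 4.2.** *Under Assumption 4.1, Algorithm 2 has the following properties.*

(i) *Each $r(k)$ is finite, and every subproblem has at most $N=O(n^3\log(2n/\gamma))$ linear constraints, with $N$ given by (3.1).*

(ii) *If $g$ has polynomial growth, then $r(k)=O\big(\log^{n+1}(1/(\varepsilon_k\sigma_k))\big)$ as $k\to\infty$.*

(iii) *Every accumulation point of $\{x^k\}$ belongs to $S^*$.*

(iv) *If Slater's condition holds and $\sigma_k=O(\varepsilon_k)$, then $\{x^k\}$ is bounded. If moreover $\sigma_k=o(\varepsilon_k)$, then $\{x^k\}$ converges to the point of $S^*$ nearest to $w$.*

(v) *If $S^*$ is bounded, then $\{x^k\}$ is bounded, without Slater's condition and without any relation between $\sigma_k$ and $\varepsilon_k$.*

*Proof.* (i), (ii) Apply Theorem 3.6 to $F^k$ with a fixed $\hat x\in S$. The radius $R$ is $O(1/\varepsilon_k)$. Under polynomial growth, this gives $\Lambda=O(\log(1/(\varepsilon_k\sigma_k)))$.

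(iii) Theorem 3.6 gives $h(x^k)\le\sigma_k/\gamma$ and, for all $y\in S\subseteq S(\bar W^k)$,
$$\langle F^k(x^k),x^k-y\rangle-\frac{\varepsilon_k}2\|y-x^k\|^2\le\frac{\varepsilon_k\sigma_k^2}2.$$
Expanding $F^k$ and using monotonicity, we obtain
$$\langle F(y),x^k-y\rangle+\frac{\varepsilon_k}2\|x^k-w\|^2\le\frac{\varepsilon_k}2\big(\|y-w\|^2+\sigma_k^2\big).\tag{4.1}$$
Hence an accumulation point $x$ lies in $S$ and satisfies $\langle F(y),x-y\rangle\le0$ for all $y\in S$. By Proposition 2.1(i), $x\in S^*$.

(iv) Let $h(\hat x)=-\rho<0$ and $x^*\in S^*$. By convexity of $h$, the point $(\gamma\rho x^k+\sigma_k\hat x)/(\gamma\rho+\sigma_k)$ belongs to $S$. Testing the variational inequality at this point gives
$$\langle F(x^*),x^k-x^*\rangle\ge-C\sigma_k,\qquad C=\frac{\langle F(x^*),\hat x-x^*\rangle}{\gamma\rho}.\tag{4.2}$$
With $y=x^*$ in (4.1), we find
$$\|x^k-w\|^2\le\|x^*-w\|^2+\sigma_k^2+2C\sigma_k/\varepsilon_k.$$
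This proves boundedness. Now let $x^*$ be the projection of $w$ onto $S^*$. If $\sigma_k=o(\varepsilon_k)$, every accumulation point is a solution no farther from $w$ than $x^*$, and so equals $x^*$.

(v) Suppose that $\|x^k\|\to\infty$ along a subsequence. Fix $x^*\in S^*$ and $\rho>\operatorname{diam}S^*$. For large $k$ in the subsequence, let $u^k$ be the point of the segment $[x^*,x^k]$ at distance $\rho$ from $x^*$. Then $h(u^k)\le\sigma_k/\gamma$. By (4.1) and Proposition 2.1(i),
$$\langle F(y),u^k-y\rangle\le\frac{\varepsilon_k}2\big(\|y-w\|^2+\sigma_k^2\big)\quad\text{for all }y\in S.$$
An accumulation point of $\{u^k\}$ is therefore a solution at distance $\rho$ from $x^*$, which is impossible. □

A second difficulty noted in [13, Section 6] is that $\varepsilon_k$ tends to zero. The usual proximal point argument [18] removes it while preserving the size bound.

**Corollary 4.3.** *Suppose that Assumption 4.1 and Slater's condition hold. In Algorithm 2, use $F^k(x)=F(x)+\varepsilon(x-x^{k-1})$ and $\mu=\varepsilon$, with a fixed $\varepsilon>0$, an arbitrary $x^0$ and $\sum_k\sigma_k<\infty$. Then Theorem 4.2(i) holds, $\{x^k\}$ converges to a point of $S^*$, and $r(k)=O(\log^{n+1}(1/\sigma_k))$.*

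*Proof.* Theorem 3.6 again gives finite termination and the size bound. Let $\bar x^k$ solve $\mathrm{VI}(S(\bar W^k),F^k)$, so that $\|x^k-\bar x^k\|\le\sigma_k$. For $x^*\in S^*$, monotonicity and (4.2) give
$$\varepsilon\langle\bar x^k-x^{k-1},\bar x^k-x^*\rangle\le-\langle F(x^*),\bar x^k-x^*\rangle\le(C+\|F(x^*)\|)\sigma_k.$$
Expand the inner product on the left and use $(s+\sigma_k)^2\le(1+\sigma_k)(s^2+\sigma_k)$. For some constant $C'$, this yields
$$\|x^k-x^*\|^2\le(1+\sigma_k)\big(\|x^{k-1}-x^*\|^2-\|\bar x^k-x^{k-1}\|^2+C'\sigma_k\big).$$
Since $\sum_k\sigma_k<\infty$, the sequence $\|x^k-x^*\|$ converges and $\bar x^k-x^{k-1}\to0$.

Every accumulation point is feasible. Passing to the limit in $\langle F^k(\bar x^k),y-\bar x^k\rangle\ge0$ for $y\in S$ shows that it is a solution. Taking it as $x^*$ proves convergence. Finally, the radius $R$ in Theorem 3.6 stays bounded, which gives the estimate of $r(k)$. □

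## 5 Worst-Case Examples

The first example shows that the subproblem tolerance allowed in [13] is too loose for any bounded working set.

**Example 1.** Let $n\ge2$, $F=0$, $w=0$ and $g(x,t)=\langle t,x\rangle-1$, with $T$ the unit sphere. The gap function of $F^k$ equals $\varepsilon_k\|x\|^2/2$. With tolerance $\varepsilon_k$, every $x\in S(W)$ with $\|x\|\le\sqrt2$ is accepted.

A fixed number of sufficiently small caps cannot cover the sphere. Hence, for any bound on $|W|$, there is $\rho\in(0,0.4)$ such that $S(W)$ always contains a point of norm $1+\rho$. Once $\sigma_k<\rho$, the inner iterations can continue forever, even with most violated constraints.

The second example concerns the dependence on $\gamma$.

**Example 2.** Write points of $\mathbb R^3$ as $x=(x',x_3)$. Let $e=(0,0,1)$, and put $u\wedge v=u_1v_2-u_2v_1$ for $u,v\in\mathbb R^2$. The mapping $\Phi(x)=(-x_2,x_1,1)$ is monotone. The function
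$$\omega(x,y)=\langle\Phi(x),y-x\rangle=y_3-x_3+x'\wedge y'$$
is skew-symmetric and affine in each argument. Let $\lambda=1/100$. For $i\in\mathbb Z_3$, define
$$u_i=\Big(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3\Big),\qquad H_i(x)=\big(u_i+\lambda x',\ \lambda^2x_3-\lambda\,u_i\wedge x'\big).$$
Each $H_i$ maps $Q=\{\|x'\|\le2,\ |x_3|\le1\}$ into itself, with third coordinate at most $0.0201$ in absolute value. For $x,y\in Q$, direct calculation gives
$$\omega(H_ix,H_iy)=\lambda^2\omega(x,y),\qquad\Big|\omega(H_ix,H_{i+1}y)-\frac{\sqrt3}2\Big|\le0.09.$$

Fix $D\ge1$ and call the words $\alpha\in\mathbb Z_3^D$ *leaves*. To each leaf attach the point $y^\alpha=H_{\alpha_1}\circ\dots\circ H_{\alpha_D}(0)$ and the linear constraint $g_\alpha(x)=\omega(x,y^\alpha)\le0$. Put $\lambda_j=\lambda^{2(j-1)}$. If $\alpha$ and $\beta$ first differ at position $j$, then
$$|g_\alpha(y^\beta)|\le\lambda_j,\qquad\text{and}\qquad g_\alpha(y^\beta)\le-\tfrac23\lambda_j\ \text{ if }\beta_j=\alpha_j+1.\tag{5.1}$$

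We identify leaves with their constraints. The point $e$ is a Slater point. For a nonempty set $V$ of leaves, the minimax theorem for skew-symmetric matrices gives a convex combination $x$ of the points $y^\alpha$, $\alpha\in V$, that belongs to $S(V)$. It solves $\mathrm{VI}(S(V),\Phi)$, because $\omega(x,y)=-\omega(y,x)\ge0$ for $y\in S(V)$.

Regard the words of length at most $D$ as the nodes of a ternary tree. Given $V$, a node is *occupied* if it is a prefix of a member of $V$. It is *full* if it is an occupied leaf or has three occupied children.

Suppose that $V\ne\emptyset$ and the root is not full. Start at the root. While the current node $v$ is not full, move to the unique occupied child $vi$ for which $v(i+1)$ is unoccupied. The walk ends at a full node $vi$, and every leaf with prefix $v(i+1)$ is called a *reply* to $V$. By convention, every leaf is a reply to the empty set.

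**Lemma 5.1.** *Let $V\ne\emptyset$, and let $x$ solve $\mathrm{VI}(S(V),\Phi)$. Then $g_\kappa(x)\le1$ for every leaf $\kappa$. If the root is not full, every reply $\beta$ satisfies $g_\beta(x)\ge\frac47\lambda_D$.*

*Proof.* The KKT conditions give $\Phi(x)=\sum_{\alpha\in V}\pi_\alpha\Phi(y^\alpha)$, with $\pi\ge0$ supported on active constraints. Hence $\sum_\alpha\pi_\alpha=1$, and $\bar y=\sum_\alpha\pi_\alpha y^\alpha$ satisfies $\bar y'=x'$ and $\omega(x,\bar y)=0$. Thus $x=\bar y$, and the first claim follows from (5.1).

Let the walk end at a node of length $j$, and take $\alpha\in V$ below that node. For $\kappa\in V$, let $l$ be the first position where $\kappa$ and $\alpha$ differ, with $l=\infty$ if $\kappa=\alpha$. If $l\le j$, the definition of the walk forces $\kappa_l=\alpha_l-1$. By (5.1), we have the following upper bounds.

| | $g_\kappa(y^\alpha)/\lambda_j$ | $g_\kappa(y^\beta)/\lambda_j$ |
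|---|---|---|
| $l<j$ | $-2/3$ | $-2/3$ |
| $l=j$ | $-2/3$ | $1$ |
| $l>j$ | $10^{-4}$ | $-2/3$ |

Therefore $y=\frac34y^\alpha+\frac14y^\beta-\frac17\lambda_je$ belongs to $S(V)$, and
$$0\le\omega(x,y)=\tfrac34g_\alpha(x)+\tfrac14g_\beta(x)-\tfrac17\lambda_j.$$
Since $g_\alpha(x)\le0$, the second claim follows. □

The next argument is of the pebbling type introduced in [17].

**Lemma 5.2.** *Let a sequence of sets of leaves start from $\emptyset$, each step either deleting leaves or adding one reply to the current set. If the root becomes full, then some set up to that time has at least $D+1$ elements.*

*Proof.* We use the following consequence of the definition of a reply.

(∗) If an addition makes a child $v(i+1)$ of an already occupied node $v$ occupied, then $vi$ was full just before that addition.

Let $v$ have length $D-l$, and suppose that it is unoccupied at time $s$ and full at a time $s'>s$. We show by induction on $l$ that, at some time in $(s,s']$, the set contains at least $l+1$ leaves with prefix $v$. The case $l=0$ is clear.

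For $l\ge1$, shorten the interval so that $v$ is occupied throughout $(s,s']$ and full only at $s'$. Let $v(i+1)$ be the child occupied by the last step. At time $s'-1$, the child $v(i-1)$ is occupied, and $vi$ is full by (∗).

Let $s''<s'-1$ be the last time at which these two children are not both occupied. Only one leaf lies below $v$ at time $s+1$, so $s''\ge s+1$. The next step occupies one of the two children. If it were $v(i-1)$, then $v(i+1)=v(i-2)$ would be full at time $s''$ by (∗). The node $v$ would then be full at time $s''+1<s'$, a contradiction.

Hence $vi$ is unoccupied at $s''$ and full at $s'-1$, while $v(i-1)$ stays occupied in between. The induction hypothesis gives $l$ leaves below $vi$ at some time in this interval, and there is one more below $v(i-1)$. □

**Theorem 5.3.** *Let $n\ge3$, $0<\gamma\le10^{-4}$ and $D=\lfloor\frac14\log_{10}(1/\gamma)\rfloor$. There is a problem satisfying Assumption 4.1, with $F$ and all $g(\cdot,t)$ affine and with a Slater point $w$, such that the following holds for all sufficiently small $\varepsilon,\sigma>0$.*

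*Consider any procedure that starts with at most one constraint, solves $\mathrm{VI}(S(W^r),F+\varepsilon(\cdot-w))$ exactly, performs Step 2 of Algorithm 1, and selects $W^{r+1}\subseteq W^r\cup\{a^r\}$. If it always keeps fewer than $\lfloor n/3\rfloor D$ constraints, then indices satisfying (3.6) can be chosen so that it never stops.*

*Proof.* Take the product of $\lfloor n/3\rfloor$ copies of Example 2, with $w=e$ in each copy. On the remaining coordinates, take $F=0$, $w=0$ and no constraints. (Repeating constraints makes $T$ infinite, if desired.) The subproblems split over the copies.

There are finitely many sets of leaves. By Proposition 2.1(iii) and Lemma 5.1, the following therefore holds for all small $\varepsilon$. In a copy with a nonempty working set, all violations are less than $2$. If its root is not full, every reply has violation greater than $2\cdot10^{-4D}\ge2\gamma$. In a copy with an empty working set, the solution is $(1-1/\varepsilon)e$ and all violations exceed $2$.

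Let $\sigma\le2\gamma$. At each iteration, choose a copy holding the fewest constraints; it holds fewer than $D$. If it holds none, return its most violated leaf, which is most violated overall. Otherwise return a reply.

No copy ever contains more than $D$ leaves, even directly after an addition. By Lemma 5.2 and induction, no root becomes full, so a reply is always available. The returned constraint satisfies (3.6) and has violation greater than $\sigma$. □

Example 2 with $D=1$ also shows why inactive constraints cannot simply be discarded. For small $\varepsilon$, the working set $\{i-1,i\}$ has a solution near $y^i$. There, constraint $i-1$ is inactive and $i+1$ is the only violated constraint. Dropping $i-1$ and adding $i+1$ produces a cycle of length three.

## 6 Conclusion

When nearly most violated constraints are available, regularized outer approximation for the monotone SIVIP converges with polyhedral subproblems whose size depends only on $n$ and $\gamma$. For each fixed $n\ge3$, the order $\log(1/\gamma)$ of this size is optimal as $\gamma\to0$.

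Several questions remain. The upper and lower bounds differ by a factor of about $n^2$. The constants in (3.1) are large, the constant in the iteration bound grows rapidly with $n$, and the method has not been tested numerically. We also do not know whether a bounded working set suffices when nonlinear constraints are retained without linearization.
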